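# The exact price of learning the correlation structure in stepped-wedge designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision of a stepped-wedge trial depends on how its repeated measurements are weighted, and the best weights involve an unknown covariance matrix. Existing guarantees for learning these weights keep the number of periods fixed, so that learning is asymptotically free. We determine its cost when the number of periods is comparable to, or larger than, the number of clusters. For Gaussian outcomes whose covariance lies within a given factor of a working model, we find the exact asymptotic minimax ratio, over all estimators, of mean squared error to the variance of oracle generalized least squares. A cross-fitted quadratic inference function, with resolvents of the sample covariance as its bases, attains this ratio without knowledge of the factor. It is exactly unbiased even without normality. The ratio undergoes a phase transition: averaging the working and unstructured analyses is minimax up to an explicit number of periods per cluster, and not beyond it. Learning improves the worst case even when the sample covariance is singular, whereas a small collection of prespecified bases never does.

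**Keywords:** Generalized least squares, minimax estimation, quadratic inference function, random matrix, staggered roll-out, working correlation.

## 1 Introduction

A stepped-wedge trial moves $I$ clusters from control to treatment at randomly assigned times and measures each of them over $J$ periods. The treatment effect is informed by comparisons both between and within clusters, and the best mix of these comparisons depends on the $J\times J$ covariance matrix of the outcomes. Clusters are often scarce while routinely collected measurements are plentiful. As a result, $J$ need not be small relative to $I$, and the covariance matrix cannot then be estimated consistently.

The customary response is to adopt a working structure, such as the exchangeable model of Hussey and Hughes (2007). If the true covariance has condition number at most $\kappa$ relative to the working one, the variance is inflated by at most the Kantorovich constant $(1+\kappa)^2/(4\kappa)$ (see Watson, 1955). At the other extreme, one can invert the sample covariance. In growth-curve models this inflates the variance by about $1/(1-J/I)$ (Grizzle and Allen, 1969), and it is impossible when $J\ge I$. Quadratic inference functions (QIF; Qu et al., 2000) lie between these extremes and let the data combine several candidate matrices.

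Lyu and Wang (2026) recently brought QIF to stepped-wedge designs and showed that adding bases cannot increase the asymptotic variance. They identified optimal learning of the correlation as a largely open problem, and they regarded unstructured learning as often impractical. Their theory holds $J$ fixed, as do the efficiency results of Roth and Sant'Anna (2023), Xia et al. (2025) and Chaudhuri (2026).

Growing dimension has been studied in neighboring problems. Mestre and Lagunas (2006) and Bodnar et al. (2018) optimized particular shrinkage rules. Ledoit and Péché (2011), Ledoit and Wolf (2017) and Dicker (2013) proved optimality within equivariant classes of rules. Dicker (2016) obtained an exact minimax constant for regression with a known predictor covariance. To our knowledge, none of this work gives the best guarantee available to an arbitrary estimator when the covariance is unknown and $\kappa$ is finite.

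In this article, we find that guarantee for every $\kappa>1$ and every limit $\gamma\in(0,\infty)$ of $J/I$. It is the value of an explicit variational problem, which we solve for $\gamma\le(\kappa-1)/(2\kappa)$ and for $\gamma\ge3/2$. We also construct a QIF estimator that attains it for all $(\kappa,\gamma)$ simultaneously. The idea of building QIF bases from the sample covariance is due to Qu and Lindsay (2003). Our main contribution is the converse: no other use of the data, however nonlinear, has a better worst case. The proof combines invariant theory, an information inequality in the style of Bhattacharyya (1946), and analytic continuation.

Section 2 describes two trials, and Section 3 sets out the model. Section 4 defines the estimator, and Section 5 states the results. Section 6 evaluates the formulas, and Section 7 discusses their scope. All proofs are in the Supplementary Material.

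## 2 Motivating examples

Lyu and Wang (2026) reanalyzed two studies. The first randomized 23 Swiss nursing homes over three roll-out periods, so that $J/I\approx0.13$ even with very short follow-up. The second followed 5537 Chicago police officers for 72 months, so that $J/I\approx0.013$. Had the same 72 months of records been collected on 36 randomized police units, the ratio would have been 2 and the sample covariance singular.

In each case an analyst needs to know how much of the precision lost to a wrong working model can be recovered, and by what method. We return to these ratios in Section 6.

## 3 Definition and assumptions

Let $Z_i$ be the period in which cluster $i$ starts treatment, and let $D_i\in\{0,1\}^J$ have entries $1\{Z_i\le j\}$. Let $Y_i\in\mathbb R^J$ contain its cluster-period mean outcomes. Under individual randomization, each cluster is one person. Any fixed prediction from baseline covariates, such as one trained on external data, may be subtracted from $Y_i$ beforehand. An estimator is any measurable function of $(Z_i,Y_i)$, $i\le I$.

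**Assumption 1. (Randomization and constant effect)** The pairs $(Z_i,Y_i)$ are independent and identically distributed, the law of $Z_i$ is known, and $E[Y_i\mid Z_i]=\alpha+\Delta D_i$ for unrestricted period effects $\alpha\in\mathbb R^J$.

The analyst chooses a working covariance $\Sigma_0$. Put
$$d_i=\Sigma_0^{-1/2}(D_i-ED_i),\qquad K=E[d_id_i^\top],$$
and scale $\Sigma_0$ so that $\operatorname{tr}K=1$. After replacing $Y_i$ by $\Sigma_0^{-1/2}Y_i$ and redefining $\alpha$, we have
$$Y_i=\alpha+\Delta d_i+e_i ,$$
and the working covariance is the identity $\mathbf I$. Let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_1,v_2,\dots$.

**Assumption 2. (Design)** As $I\to\infty$, $J/I\to\gamma\in(0,\infty)$ and $\|d_i\|$ is uniformly bounded. Moreover, $\tau_m=\limsup_{I}\sum_{k>m}\lambda_k(K)$ tends to zero as $m\to\infty$.

**Assumption 3. (Errors)** The error $e_i$ is $N(0,\Sigma)$ and independent of $Z_i$. For a fixed $\kappa>1$ and some $\sigma>0$, we have $\sigma^2\mathbf I\preceq\Sigma\preceq\kappa\sigma^2\mathbf I$ and $|\Delta|\le\sigma I$.

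Assumption 1 follows from randomization, no anticipation and a constant average treatment effect.

Assumption 2 reflects the shape of a staggered roll-out. A step function is within squared distance $\lceil J/m\rceil$ of a vector that is constant on $m$ fixed blocks. Hence the eigenvalues of $\operatorname{Cov}(D_i)$ beyond the $m$th sum to at most $\lceil J/m\rceil$. Now take $Z_i$ uniform on $\{1,\dots,J\}$ and $\Sigma_0=\mathbf I+c\mathbf 1\mathbf 1^\top$ with any $c\ge0$. Before scaling, $\|d_i\|^2\le J$ and $\operatorname{tr}K\ge(J^2-1)/(12J)$. The standard design therefore satisfies Assumption 2 under both independence and exchangeable working models.

Assumption 3 imposes no stationarity, sparsity or parametric form on $\Sigma$. The cap on $|\Delta|$ is needed only because, with exponentially small probability, all clusters draw the same sequence.

If $\Sigma$ were known, generalized least squares would have asymptotic variance $\{I\operatorname{tr}(K\Sigma^{-1})\}^{-1}$. We define the *price* of an estimator $T$ as
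$$\mathcal R_I(T)=\sup\; I\operatorname{tr}(K\Sigma^{-1})\,E(T-\Delta)^2 ,$$
where the supremum is over all $(\alpha,\Delta,\Sigma)$ allowed by Assumption 3.

## 4 Estimators

### 4.1 Bases learned from the residuals

Fix an integer $L\ge3$ and divide the clusters into $L$ folds whose sizes differ by at most one. Each fold in turn is the *evaluation* fold. The next fold in cyclic order is the *validation* fold, and the other $L-2$ folds form the *training* set $\mathcal T$. With bars denoting training means, compute
$$\widetilde\Delta=\frac{\sum_{i\in\mathcal T}(d_i-\bar d)^\top Y_i}{\max\{\sum_{i\in\mathcal T}\|d_i-\bar d\|^2,\ |\mathcal T|/2\}},\qquad r_i=Y_i-\widetilde\Delta d_i .$$
Let $S$ and $V$ be the usual sample covariance matrices of the $r_i$ in the training set and the validation fold, respectively. With $\hat s=\operatorname{tr}S/J$, the bases are
$$Q_0=\mathbf I,\qquad Q_l=\{\mathbf I+S/(l\hat s)\}^{-1},\quad l=1,\dots,L .$$
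They are obtained from one eigendecomposition and are defined even when $S$ is singular.

### 4.2 Combining the bases with QIF

Basis $Q_l$ yields the estimating function $d_i^\top Q_l(Y_i-\alpha-\Delta d_i)$. We average its slope and second moments over the known randomization:
$$h_l=\operatorname{tr}(Q_lK),\qquad \widehat C_{ll'}=\operatorname{tr}(Q_lKQ_{l'}V).$$
Let $\hat a$ minimize $a^\top\widehat Ca+\widehat C_{00}\|a\|^2/L$ subject to $h^\top a=1$, and put $Q=\sum_l\hat a_lQ_l$. If $\hat s=0$ or $\widehat C_{00}=0$, put $Q=\mathbf I$. For each cluster in the evaluation fold, define
$$U_i=\widetilde\Delta+d_i^\top Q(r_i-\bar r).$$
After all folds have been evaluated, the estimator and its variance estimator are
$$\widehat\Delta_L=\frac1I\sum_{i=1}^IU_i,\qquad \widehat{Var}=\frac1{I^2}\sum_{i=1}^I(U_i-\widehat\Delta_L)^2 .$$
Neither requires $\kappa$ or $\sigma$.

## 5 Asymptotic results

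We begin with validity. The analysis based on the working model alone has asymptotic variance $\operatorname{tr}(K\Sigma)/I$.

**Theorem 1.** *Under Assumption 1, $E\widehat\Delta_L=\Delta$ whenever $I\ge2L$. Under Assumptions 1–3, for fixed $L$ and along any sequence of parameters,*
$$\widehat{Var}^{-1/2}(\widehat\Delta_L-\Delta)\xrightarrow{d}N(0,1),\qquad I\,E(\widehat\Delta_L-\Delta)^2\le\{1+1/L+o(1)\}\operatorname{tr}(K\Sigma).$$

Wald intervals are thus valid even though $S$ is inconsistent, and any loss relative to the working analysis vanishes as $L$ grows.

To state the main result, write $\varphi[x_0,\dots,x_k]$ for the $k$th divided difference of $\varphi$, extended by continuity to repeated nodes. For probability measures $G$ and $H$ on $[1,\kappa]$, put $\mu(dx)=\gamma x^2H(dx)$ and
$$R(\varphi)=\int\{1-x\varphi(x)\}^2G(dx)+\sum_{k\ge1}\int x_0^2\,\varphi[x_0,\dots,x_k]^2\,G(dx_0)\mu(dx_1)\cdots\mu(dx_k).\tag{1}$$
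Let $\ell(G,H,\gamma)$ be the infimum of $R(\varphi)$ over real polynomials, and define
$$\rho(\kappa,\gamma)=\Big\{1-\sup_{G,H}\ell(G,H,\gamma)\Big\}^{-1}.\tag{2}$$
The constant polynomial $2/(1+\kappa)$ shows that $\rho\le\rho_0$, where $\rho_0=(1+\kappa)^2/(4\kappa)$.

**Theorem 2.** *Under Assumptions 1–3, for every $\kappa>1$ and $\gamma\in(0,\infty)$,*
$$\lim_{I\to\infty}\ \inf_T\mathcal R_I(T)\;=\;\rho(\kappa,\gamma)\;=\;\lim_{L\to\infty}\limsup_{I\to\infty}\mathcal R_I(\widehat\Delta_L),$$
*where the infimum is over all estimators.*

In (1), $H$ is the distribution of the eigenvalues of $\Sigma$, and $G$ describes how the oracle's information is spread across them. A weight matrix that estimates $\varphi(\Sigma)$ loses a fraction $R(\varphi)$ of that information. The first term is the loss from aiming at $\varphi(\Sigma)$ instead of $\Sigma^{-1}$, and the series is the loss from sampling noise. Theorem 2 says that every estimator faces this trade-off. It also says that the price is the same for all designs satisfying Assumption 2.

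**Theorem 3.** *Write $\rho=\rho(\kappa,\gamma)$, $\delta=1-1/\kappa$ and $\gamma_0=\delta/2$.*

*(i) If $\gamma<1$, then*
$$\frac1{\rho-1}\ \ge\ \frac1{\rho_0-1}+\frac{1-\gamma}{\gamma},$$
*with equality if and only if $\gamma\le\gamma_0$.*

*(ii) If $\gamma\ge3/2$, then $\rho=\{1-(\kappa-1)^2/M\}^{-1}$, where*
$$M=\min_{0<\omega<1}\left\{\frac{\kappa^2}{\omega}+\frac{\gamma}{(1-\omega)(\gamma-\delta^2\omega)}\right\}.$$

*(iii) For every $\gamma<\infty$, $\rho<\rho_0$.*

The working and unstructured analyses have worst-case excess variances $\rho_0-1$ and $\gamma/(1-\gamma)$. Up to $\gamma_0$, the reciprocals of these excesses add. The optimal $\varphi$ is then $a_0+a_1/x$, which corresponds to a weighted average of the two analyses. Risks of this form are familiar for such averages (Dicker, 2013; Bodnar et al., 2018). Part (i) shows that no estimator improves on the average up to $\gamma_0$, and that some estimator does beyond it.

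The next result shows why the bases should depend on the data. The classical asymptotic variance of QIF is the smallest sandwich variance $W(Q)=\operatorname{tr}(KQ\Sigma Q^\top)/\{\operatorname{tr}(KQ)\}^2$ over the span of its bases.

**Proposition 1.** *Under Assumption 2, let $\mathcal Q$ be the span of $o(J)$ prespecified matrices. Then*
$$\liminf_{I\to\infty}\ \sup_{\mathbf I\preceq\Sigma\preceq\kappa\mathbf I}\ \inf_{Q\in\mathcal Q}\ \operatorname{tr}(K\Sigma^{-1})\,W(Q)\ \ge\ \rho_0 .$$

Prespecified bases can be very effective for the covariances they anticipate. In the worst case, however, they do no better than the working model, even when their coefficients are chosen by an oracle.

## 6 Numerical illustration

Table 1 evaluates the limiting formulas. No simulation is involved.

**Table 1.** Worst-case variance relative to oracle generalized least squares.

| $J/I$ | 0.1 | 0.25 | 1/3 | 1.5 | 2 |
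|---|---|---|---|---|---|
| Unstructured | 1.11 | 1.33 | 1.50 | undefined | undefined |
| Working model, $\kappa=4$ | 1.56 | 1.56 | 1.56 | 1.56 | 1.56 |
| Minimax, $\kappa=4$ | 1.09 | 1.21 | 1.26 | 1.50 | 1.52 |
| Working model, $\kappa=9$ | 2.78 | 2.78 | 2.78 | 2.78 | 2.78 |
| Minimax, $\kappa=9$ | 1.10 | 1.28 | 1.39 | 2.48 | 2.57 |

For every $\kappa$, the limiting price is at most about 1.013 at the ratio of the police study and 1.15 at that of the nursing-home study. These figures are only guides, since the first study has count outcomes and the second is small. With two periods per cluster, the guaranteed gain is positive but modest, so a good working model remains important.

## 7 Discussion

We have determined how much precision can be guaranteed when the correlation structure must be learned from the trial itself. The answer depends only on the number of periods per cluster and on how wrong the working model may be. QIF attains the limit once its bases are built from the sample covariance.

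Unbiasedness needs only Assumption 1, but our variance and optimality results assume Gaussian errors with a common covariance. We have not treated time-varying effects, unequal cluster sizes, missing periods, or covariate models trained within the trial. For $\gamma_0<\gamma<3/2$, Theorem 2 identifies the price and an estimator attaining it, but we have not reduced (2) to an elementary formula. The choice of $L$ in small trials also needs further study.

# Supplementary Material

Part A contains two approximation lemmas, and Part B contains the proofs.

## A. Approximation lemmas

Fix $G$, $H$ and $\gamma$. All functions $\varphi$ below are real on $[1,\kappa]$. Define the Hilbert seminorm
$$\|\varphi\|_*^2=\sum_{k\ge0}\int x_0^2\,\varphi[x_0,\dots,x_k]^2\,dG\,d\mu^{\otimes k}.$$
Then $R(\varphi)=1-2\int x\varphi\,dG+\|\varphi\|_*^2$ is continuous in this seminorm. Put
$$F(z)=\int|z-x|^{-2}\mu(dx),\qquad \mathcal E=[1,\kappa]\cup\{z\in\mathbb C:F(z)\ge1\},\qquad \psi_t(x)=\frac1{x+t}.$$
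Call $t\ge0$ *admissible* if $F(-t)<1$.

**Lemma 1.** *(a) A function $\varphi$ that is analytic near $\mathcal E$ is a $\|\cdot\|_*$-limit of polynomials. Hence $R(\varphi)\ge\ell(G,H,\gamma)$.*

*(b) If admissible $t_l$ tend to infinity, the closed span of the $\psi_{t_l}$ contains all polynomials.*

*(c) For admissible $t,u$ and $F_{tu}=\int\psi_t\psi_u\,d\mu$,*
$$\langle\psi_t,\psi_u\rangle_*=\frac{\int x^2\psi_t\psi_u\,dG}{1-F_{tu}}.$$

*Proof.* The set $\mathcal E$ is compact. With each point $z$, it contains the vertical segment from $z$ to $\bar z$. Its closed $\varepsilon$-neighborhoods share this property, so their complements are connected. By Runge's theorem, $\varphi$ is a uniform limit of polynomials on one of them.

Take a contour $\Gamma$ inside this neighborhood, disjoint from $\mathcal E$, that winds once around $\mathcal E$. For analytic $f$,
$$f[x_0,\dots,x_k]=\frac1{2\pi i}\oint_\Gamma\frac{f(z)\,dz}{\prod_{j}(z-x_j)} .$$
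Since $\sup_\Gamma F<1$, Minkowski's inequality and a geometric series give $\|f\|_*\le C\sup_\Gamma|f|$. Taking real parts of the polynomial coefficients proves (a).

For large $t$, the series $\psi_t=\sum_j(-x)^jt^{-j-1}$ therefore converges in $\|\cdot\|_*$. By the identity theorem in $1/t$, an element of the completion that is orthogonal to every $\psi_{t_l}$ is orthogonal to every monomial. This proves (b).

Part (c) follows from $\psi_t[x_0,\dots,x_k]=(-1)^k\prod_j\psi_t(x_j)$. ∎

Let $R_N$ be (1) with the series stopped at $k=N$, and let $\ell_N$ be its infimum over polynomials. Our information inequality will control only $\ell_N$, and only for finitely supported measures. The next lemma shows that this suffices.

**Lemma 2.** *For any $\gamma'>\gamma$, there are probability measures $G_r,H_r$, having the same finite support in $[1,\kappa]$ for each $r$, such that*
$$\liminf_{r\to\infty}\ \sup_N\ell_N(G_r,H_r,\gamma')\ \ge\ \ell(G,H,\gamma).$$

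*Proof.* **Step 1 (Limits on a grid).** Define $H'$ by $\gamma'H'=\gamma H+(\gamma'-\gamma)\mathrm{Unif}[1,\kappa]$, and put $\mu'=\gamma'x^2H'\ge\mu$. Choose $G_r\to G$ and $H_r\to H'$ weakly, both with full support on a grid whose mesh tends to zero. Put $\mu_r=\gamma'x^2H_r$ and $\beta_r=\sup_N\ell_N(G_r,H_r,\gamma')\le1$.

Fix $r$, and take polynomials that minimize $R_N$ to within $1/N$. Each of their divided differences at grid points is bounded as $N\to\infty$. Along a diagonal subsequence, these converge to numbers $c[x_0,\dots,x_k]$. By Fatou's lemma, the expression (1) formed from $c$, $G_r$ and $\mu_r$ is at most $\beta_r$. In particular, the $L^2(G_r\otimes\mu_r^{\otimes k})$ norm of $c[x_0,\dots,x_k]$ is at most 2 for every $k\ge0$.

**Step 2 (Covering by discs).** Every $\zeta\in\mathcal E$ satisfies $\int|\zeta-x|^{-2}d\mu'>1$, because of the uniform component of $H'$. Take $w(x)\propto(|\zeta-x|^2+\varepsilon)^{-1}$ with $\int w\,d\mu'=1$, and set
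$$\theta(z)^2=\int|z-x|^2w(x)^2\,d\mu' .$$
For small $\varepsilon$,
$$\theta(\zeta)^2\le\Big\{\int(|\zeta-x|^2+\varepsilon)^{-1}d\mu'\Big\}^{-1}<1.$$
For $\theta(\zeta)<\theta_0<1$, the set $\{\theta<\theta_0\}$ is an open disc that contains $\zeta$ and has its center in $(1,\kappa)$. Finitely many such discs cover $\mathcal E$. Call their union $\mathcal U$.

**Step 3 (Newton series).** Fix one disc and let $w_r=w/\int w\,d\mu_r$. There is $\theta_1<1$ such that, for large $r$, $\int|z-x|^2w_r^2\,d\mu_r\le\theta_1^2$ throughout the disc. Draw $x_0\sim G_r$ and $x_1,x_2,\ldots\sim w_r\mu_r$ independently, and define
$$\varphi_r(z)=\sum_{k\ge0}E\Big\{c[x_0,\dots,x_k]\prod_{j<k}(z-x_j)\Big\}.$$
By the Cauchy–Schwarz inequality, the $k$th term is $O(\theta_1^k)$, uniformly in $z$ and $r$. Thus $\varphi_r$ is analytic on the disc and bounded uniformly in $r$.

We claim that its $q$th Taylor coefficient at a grid point $y$ in the disc is $c[y,\dots,y]$, with $q+1$ arguments. Every polynomial $p$ satisfies Newton's identity
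$$p(z)=\sum_{k<n}p[x_0,\dots,x_k]\prod_{j<k}(z-x_j)+p[x_0,\dots,x_{n-1},z]\prod_{j<n}(z-x_j).$$
Equating coefficients of $(z-y)^q$ gives a linear identity among finitely many divided differences at grid points. That identity therefore holds for $c$, and we take its expectation.

The remainder contributes $q+1$ inner products in $L^2(G_r\otimes\mu_r^{\otimes(n-1)})$. In each, one factor is $c[x_0,\dots,x_{n-1},y,\dots,y]$, with at most $q+1$ copies of $y$. Its norm is bounded in $n$ because $\mu_r(\{y\})>0$. The other factor is a Taylor coefficient of $\prod_{j<n}(z-x_j)\prod_{1\le j<n}w_r(x_j)$, whose norm is $O(\theta_1^n)$ by Cauchy's estimate. Letting $n\to\infty$ proves the claim.

**Step 4 (Passing to the limit).** Two intersecting discs share a subinterval of $(1,\kappa)$, and hence share a grid point for large $r$. Their functions have the same Taylor series there, so they agree on the intersection. We obtain a single analytic $\varphi_r$ on $\mathcal U$, whose divided differences at grid points are the numbers $c$.

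Pass to a subsequence attaining $\liminf\beta_r$. By Montel's theorem, a further subsequence of $\varphi_r$ converges locally uniformly on $\mathcal U$ to some $\varphi$. Divided differences of each order then converge uniformly on $[1,\kappa]^{k+1}$. Weak convergence of the measures, together with $\mu\le\mu'$, gives $R_N(\varphi)\le\liminf\beta_r$ for every $N$. Hence $R(\varphi)\le\liminf\beta_r$, and Lemma 1(a) completes the proof. ∎

## B. Proofs

The estimator is scale equivariant, so we take $\sigma=1$. Matrix norms are operator norms.

### B.1 Proof for Theorem 1

We first prove unbiasedness. We then replace the fitted weights by weights that do not depend on the randomization, and finally compute the variance.

**Part I (Unbiasedness).** The vector $a=(1,0,\dots,0)^\top$ is feasible, and comparison with it gives $\|\hat a\|^2\le L+1$. Hence $\|Q\|\le L+1$, and $U_i$ is integrable. Conditionally on the other folds, the mean of $U_i$ is $\widetilde\Delta+(\Delta-\widetilde\Delta)\operatorname{tr}(QK)=\Delta$.

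**Part II (Removing the preliminary estimator).** In Parts II and III, all limits are for fixed $L$ and are uniform in the parameters. By the bounded differences inequality, the truncation in $\widetilde\Delta$ is active with exponentially small probability. Since $|\Delta|\le I$, it follows that $E(\widetilde\Delta-\Delta)^4=O(I^{-2})$.

Let a superscript $\circ$ mark quantities computed with $\Delta$ in place of $\widetilde\Delta$. These depend only on the errors. The Wishart matrices $S^\circ$ and $V^\circ$ have norm $O_p(1)$. Because $\|d_i\|$ is bounded, $\|S-S^\circ\|+\|V-V^\circ\|=o_p(1)$. Also $\hat s^\circ-\operatorname{tr}\Sigma/J=o_p(1)$. Consequently, $\|Q_l-Q_l^\circ\|$, $h-h^\circ$ and $\widehat C-\widehat C^\circ$ are all $o_p(1)$.

Put $C^\circ_{ll'}=\operatorname{tr}(Q_l^\circ KQ_{l'}^\circ\Sigma)$. The matrix $Q_l^\circ KQ^\circ_{l'}$ has Frobenius norm at most one and is independent of $V^\circ$. Therefore $E(\widehat C^\circ_{ll'}-C^\circ_{ll'})^2=O(1/I)$. Since $C_{00}^\circ\in[1,\kappa]$, the penalized minimizer is a uniformly continuous function of $(\widehat C,h)$ on a compact set of probability tending to one. Thus $\|Q-Q^\circ\|\to0$ in probability and, being bounded, in every $L^p$.

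Write $U_i-\Delta=d_i^\top Q^\circ e_i+\epsilon_i$, where
$$\epsilon_i=d_i^\top(Q-Q^\circ)e_i+(\Delta-\widetilde\Delta)(d_i^\top Qd_i-1)-d_i^\top Q\{\bar e+(\Delta-\widetilde\Delta)\bar d\}.$$
By normality, $\bar e$ is independent of $Q^\circ$, so $E(d_i^\top Q^\circ\bar e)^2=O(1/I)$. Moreover, $E\|\bar e\|^4=O(1)$. Together with the bounds above, these give $E\epsilon_i^2=o(1)$. Within a fold, the $\epsilon_i$ are independent and centered given the other folds. Since $L$ is fixed, $E(\sum_i\epsilon_i)^2=o(I)$.

**Part III (Variance and normality).** Given all the errors, the terms $d_i^\top Q^\circ e_i$ are independent and centered. Each has unconditional variance $E(\hat a^{\circ\top}C^\circ\hat a^\circ)$. As $\widehat C^\circ-C^\circ\to0$ in $L^2$ and the minimizers are bounded,
$$I\,E(\widehat\Delta_L-\Delta)^2\le\max_{\text{folds}}E\min_{a:\,a^\top h^\circ=1}\big\{a^\top C^\circ a+C_{00}^\circ\|a\|^2/L\big\}+o(1).\tag{3}$$
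Choosing $a=(1,0,\dots,0)^\top$ gives the variance bound.

The terms $d_i^\top Q^\circ e_i$ have bounded fourth moments. Their average variance given the errors is $s_I^2=I^{-1}\sum_ie_i^\top Q^\circ KQ^\circ e_i$. By Chebyshev's inequality within each fold, $s_I^2$ differs by $o_p(1)$ from the fold average of $\operatorname{tr}(Q^\circ KQ^\circ\Sigma)$. Each such trace is at least $\{\operatorname{tr}(Q^\circ K)\}^2=1$. Lyapunov's theorem therefore applies conditionally on the errors. Chebyshev's inequality and Part II also give $I\widehat{Var}-s_I^2=o_p(1)$, which completes the proof. ∎

### B.2 Proof for Theorem 2

Parts I and II prove the upper bound. Parts III–V prove the lower bound.

**Part I (Resolvents).** We use the following case of Theorem 1 of Rubio and Mestre (2011). Let $S=n^{-1}\sum_{j\le n}\varepsilon_j\varepsilon_j^\top$, where the $\varepsilon_j$ are independent $N(0,\Sigma)$, $\|\Sigma\|$ is bounded and $J/n\to\gamma$. For $\lambda>0$ and deterministic $\Theta$ of bounded trace norm,
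$$\operatorname{tr}\big[\Theta\{(S+\lambda\mathbf I)^{-1}-(c\Sigma+\lambda\mathbf I)^{-1}\}\big]\xrightarrow{p}0,\tag{4}$$
where $c\in(0,1)$ solves $1-c=n^{-1}\operatorname{tr}\{c\Sigma(c\Sigma+\lambda\mathbf I)^{-1}\}$.

Suppose that the eigenvalue distribution of $\Sigma$ converges to $H$ and that $\operatorname{tr}(K\Sigma^{-1})\to A$. Suppose also that $\operatorname{tr}\{K\Sigma^{-1}f(\Sigma)\}\to A\int f\,dG$ for continuous $f$. All of this holds along a subsequence. Let $c_\lambda$ be the limit of $c$, and put $t=\lambda/c_\lambda$. Then
$$c_\lambda=1-\gamma\int x\psi_t\,dH .$$
It follows that $t\ge\lambda$ and $F(-t)\le1-c_\lambda<1$. Put $P_\lambda=c_\lambda(S+\lambda\mathbf I)^{-1}$, and let $u$ correspond to $\lambda'$ as $t$ does to $\lambda$. We claim that
$$\operatorname{tr}(KP_\lambda)\xrightarrow{p}A\int x\psi_t\,dG,\qquad E\operatorname{tr}(KP_\lambda\Sigma P_{\lambda'})\to A\langle\psi_t,\psi_u\rangle_* .\tag{5}$$

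The first limit is (4). For the second, add an independent observation to form $S_+=S+\varepsilon\varepsilon^\top/n$. The Sherman–Morrison formula gives
$$(S_++\lambda\mathbf I)^{-1}\varepsilon=\frac{(S+\lambda\mathbf I)^{-1}\varepsilon}{1+\varepsilon^\top(S+\lambda\mathbf I)^{-1}\varepsilon/n}.$$
The denominator is at least one. It tends in probability to $1/c_\lambda$, by Chebyshev's inequality and (4) with $\Theta=\Sigma/n$. Since $\operatorname{tr}K=1$, the quadratic form $\varepsilon^\top(S+\lambda'\mathbf I)^{-1}K(S+\lambda\mathbf I)^{-1}\varepsilon$ has bounded second moment. Exchangeability of the $n+1$ observations now yields
$$E\operatorname{tr}(KP_\lambda\Sigma P_{\lambda'})=E\operatorname{tr}\{K(S_++\lambda\mathbf I)^{-1}S_+(S_++\lambda'\mathbf I)^{-1}\}+o(1).$$
For $\lambda\ne\lambda'$, partial fractions and (4) show that the right side tends to
$$\frac{A\int x(u\psi_u-t\psi_t)\,dG}{\lambda'-\lambda}.$$
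Now $u\psi_u-t\psi_t=(u-t)x\psi_t\psi_u$, and so $\lambda'-\lambda=(u-t)(1-F_{tu})$. Lemma 1(c) gives (5). The case $\lambda=\lambda'$ follows because the resolvents are locally Lipschitz in $\lambda$, uniformly in $S$.

**Part II (Upper bound).** Suppose that $\limsup_L\limsup_I\mathcal R_I(\widehat\Delta_L)>\rho$. Then there is a sequence of problems, with $L\to\infty$, whose risk ratios stay above $\rho$ by a fixed amount. We may choose $I$ so large along this sequence that the error term in (3) vanishes. The matrix $S^\circ$ has the form in Part I with $n=|\mathcal T|-1$, and $J/n\to\gamma$. Pass to a subsequence as in Part I.

Put $\lambda_l=l\int x\,dH$, with corresponding values $t_l\to\infty$. For each fixed $l$, $\|Q_l^\circ-t_lP_{\lambda_l}\|=o_p(1)$. By Lemma 1(b), for any small $\varepsilon>0$ there is a finite sum $\varphi=\sum_lb_l\psi_{t_l}$ with $R(\varphi)\le\ell(G,H,\gamma)+\varepsilon<1$. In particular, $\int x\varphi\,dG>0$.

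In (3), take $a_l$ proportional to $b_l/t_l$. The minimum in (3) never exceeds $2\kappa$, so events of vanishing probability can be ignored. The penalty vanishes as $L\to\infty$. By (5), the limiting risk ratio is at most
$$\frac{\|\varphi\|_*^2}{(\int x\varphi\,dG)^2}\le\frac1{2\int x\varphi\,dG-\|\varphi\|_*^2}=\frac1{1-R(\varphi)} .$$
For small $\varepsilon$ this is a contradiction.

**Part III (A difficult family of covariances).** Fix $G$ and $H$. Choose $\gamma'>\gamma$ so that $\eta=1-\gamma/\gamma'<\kappa^{-2}$, and take $G_r,H_r$ from Lemma 2. Fix $r$, $N$ and $m$, with $\tau_m<1$. Write $y_1,\dots,y_q$ for the common support, and put
$$A=\Big(\int x\,dG_r\Big)^{-1}\ge1/\kappa,\qquad g_a=Ay_aG_r(\{y_a\}).$$
Then $\sum_ag_a=1$ and $\sum_ag_a/y_a=A$.

Embed $\mathbb R^J$ in $\mathbb R^{J'}$, where $J'=\lceil\gamma'I\rceil$. Choose orthonormal vectors $u_{la}$, for $l\le m$ and $a\le q$, such that $v_l=\sum_a\sqrt{g_a}\,u_{la}$. Complete them to an orthonormal basis, and call the added vectors *free*. Let $\Sigma_*$ be diagonal in this basis. Give $u_{la}$ the eigenvalue $y_a$, and give $y_a$ total multiplicity $J'H_r(\{y_a\})+O(1)$.

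Let $O$ be Haar distributed on the group $\mathcal O$ of orthogonal maps that fix $v_1,\dots,v_m$, and set $\Sigma'=O\Sigma_*O^\top$. Consider the enlarged experiment in which we observe $Z_i$ and $\Delta d_i+e_i\in\mathbb R^{J'}$, with $e_i\sim N(0,\Sigma')$. Its first $J$ coordinates follow our model with $\alpha=0$ and a random covariance $\Sigma$ satisfying $\mathbf I\preceq\Sigma\preceq\kappa\mathbf I$.

For $l\le m$, let $w$ be $\Sigma'^{-1}v_l$ with its last $J'-J$ coordinates set to zero. Then
$$v_l^\top\Sigma^{-1}v_l\ge2w^\top v_l-w^\top\Sigma'w\ge A-\kappa\|w-\Sigma'^{-1}v_l\|^2 .$$
The vector $\Sigma'^{-1}v_l-Av_l$ has norm at most one, and its direction is uniform in the orthogonal complement of $v_1,\dots,v_m$. Hence $\|w-\Sigma'^{-1}v_l\|^2\le\eta+o_p(1)$. Since also $\operatorname{tr}(K\Sigma^{-1})\ge1/\kappa$,
$$\limsup_IE\{\operatorname{tr}(K\Sigma^{-1})\}^{-1}\le\{(1-\tau_m)(A-\kappa\eta)\}^{-1}.\tag{6}$$

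**Part IV (An information inequality along paths).** We prove that, for $l\le m$,
$$\inf_f E\{f(e_1,\dots,e_I)-v_l^\top\Sigma'^{-1}e_1\}^2\ \ge\ \{1-o(1)\}A\,\ell_N(G_r,H_r,\gamma'),\tag{7}$$
where the infimum is over all measurable $f$ and the expectation includes $O$.

*Reduction to invariant polynomials.* The marginal law of the errors has Gaussian tails, so polynomials are dense in its $L^2$ space. The target is invariant under $\mathcal O$, so averaging $f$ over $\mathcal O$ cannot increase the risk. We may therefore take $f$ to be an invariant polynomial, of arbitrary degree, and compute its risk at $\Sigma_*$. The first fundamental theorem for the orthogonal group (Weyl, 1939) states that invariant polynomials of several vectors are polynomials in their inner products. Thus $f$ is a polynomial in the quantities $e_i^\top e_j$ and $v_{l'}^\top e_i$, $l'\le m$.

Give all the errors covariance $\Xi$, and give $e_1$ mean $\theta$. By Wick's formula, the part of $Ef$ that is linear in $\theta$ has the form
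$$\sum_{l'\le m}\sum_{j\ge0}c_{l'j}(\Xi)\,\theta^\top\Xi^jv_{l'},\tag{8}$$
where each $c_{l'j}$ is a polynomial in the quantities $\operatorname{tr}\Xi^n$ and $v_b^\top\Xi^nv_{b'}$, $b,b'\le m$. Define the polynomial $p(x)=\sum_jc_{lj}(\Sigma_*)x^j$.

*Derivatives along a path.* A path of length $k\ge0$ is a sequence $\pi=(u_0,\dots,u_k)$ in which $u_0=u_{la}$ for some $a$, and $u_1,\dots,u_k$ are distinct free vectors. Let $x_0,\dots,x_k$ be their eigenvalues. Take
$$\theta=s_0u_k,\qquad \Xi=\Sigma_*+\sum_{j=1}^ks_j(u_{j-1}u_j^\top+u_ju_{j-1}^\top).$$
Let $\Lambda_\pi$ be the derivative $\partial_{s_0}\cdots\partial_{s_k}$ of the joint density at $s=0$, divided by that density. Then $E(f\Lambda_\pi)$ is the coefficient of $s_0\cdots s_k$ in (8).

For $j\ge1$, reversing the signs of $u_j,\dots,u_k$ is an element of $\mathcal O$, and its only effect on $\Xi$ is to reverse the sign of $s_j$. So each function $c_{l'n}(\Xi)$ is even in every $s_j$, and only its value at $\Sigma_*$ contributes to the coefficient.

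Next expand $u_k^\top\Xi^nv_{l'}$ as a sum over walks. A walk that uses each edge exactly once and ends at $u_k$ must traverse the path from $u_0$, possibly pausing at vertices. Summing over the pauses gives the complete homogeneous polynomial of degree $n-k$ in $x_0,\dots,x_k$. This is the $k$th divided difference of $x^n$. Consequently,
$$E(f\Lambda_\pi)=\sqrt{g_a}\;p[x_0,\dots,x_k].\tag{9}$$

*Near orthogonality.* Let $\partial_{i,u}$ denote differentiation in $e_i$ along $u$. On the Gaussian density, $\partial_{s_0}$ acts as $-\partial_{1,u_k}$, and $\partial_{s_j}$ acts as $\sum_i\partial_{i,u_{j-1}}\partial_{i,u_j}$. Hence
$$(x_0x_1^2\cdots x_k^2)^{1/2}\Lambda_\pi$$
is a sum, over $(i_1,\dots,i_k)\in\{1,\dots,I\}^k$, of Hermite monomials in the standardized errors. Each monomial has total degree one in direction $u_0$ and total degree two in each of $u_1,\dots,u_k$. Paths with different vertex sets therefore give orthogonal variables.

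Consider the $k!$ paths with a given vertex set. When $1,i_1,\dots,i_k$ are distinct, the monomial has norm one and determines both the path and the indices. The other $O(I^{k-1})$ terms involve fewer clusters, so they are orthogonal to these. They have bounded norms, and each such monomial arises a bounded number of times. The Gram matrix of the displayed variables is therefore $I^k\{\mathbf I+O(1/I)\}$, with a constant that depends only on $k$.

*Bessel's inequality.* The target $v_l^\top\Sigma_*^{-1}e_1$ is linear, so it is orthogonal to $\Lambda_\pi$ when $k\ge1$. For $k=0$, its inner product with $\Lambda_\pi$ is $\sqrt{g_a}/y_a$. By (9), the risk of $f$ is at least $1-O(1/I)$ times
$$\sum_ag_ay_a\{p(y_a)-1/y_a\}^2+\sum_{k=1}^N\ \sum_{\pi\text{ of length }k}g_ax_0\,p[x_0,\dots,x_k]^2\prod_{j=1}^k\frac{x_j^2}{I}.$$
The number of paths with a given start and given eigenvalues $x_1,\dots,x_k$ is $\{1+o(1)\}\prod_j\{\gamma'IH_r(\{x_j\})\}$. Also $g_ay_a=Ay_a^2G_r(\{y_a\})$. The display is thus at least $\{1-o(1)\}AR_N(p)$, where $R_N$ is formed from $(G_r,H_r,\gamma')$. The $o(1)$ term does not depend on $f$, which proves (7).

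**Part V (Lower bound).** Integrate $O$ out of the enlarged experiment. The score for $\Delta$ is then $\sum_id_i^\top\xi_i$, where $\xi_i=E[\Sigma'^{-1}e_i\mid e_1,\dots,e_I]$. The $d_i$ are independent, centered and independent of the errors. The Fisher information is therefore
$$\mathcal I=I\sum_l\lambda_l(K)\,E(v_l^\top\xi_1)^2,$$
which does not depend on $\Delta$.

Each expectation is at most one. For $l\le m$, it equals $A$ minus the left side of (7). Hence
$$\limsup_I\mathcal I/I\le A\{1-\ell_N(G_r,H_r,\gamma')\}+\tau_m .\tag{10}$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of any estimator below by the reciprocal of the sum of the average Fisher information and the information of the prior. Apply it with the prior density $I^{-1}\cos^2\{\pi\Delta/(2I)\}$ on $[-I,I]$, whose information is $\pi^2/I^2$. Every estimator $T$ in the original model is also an estimator in the enlarged one, so
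$$\frac{\mathcal R_I(T)}{I}\,E\{\operatorname{tr}(K\Sigma^{-1})\}^{-1}\ \ge\ \frac1{\mathcal I+\pi^2/I^2}.$$
Combine this with (6) and (10), and let $m\to\infty$ and then $N\to\infty$. Since $A\ge1/\kappa$,
$$\liminf_I\inf_T\mathcal R_I(T)\ \ge\ \frac{1-\kappa^2\eta}{1-\sup_N\ell_N(G_r,H_r,\gamma')}.$$
Let $r\to\infty$ and apply Lemma 2. Then let $\gamma'\downarrow\gamma$, and take the supremum over $G$ and $H$. The resulting lower bound is $\rho(\kappa,\gamma)$. Together with Part II, this proves the theorem. ∎

### B.3 Proof for Theorem 3

Let $\varphi=a_0+a_1\psi_t$ with $t$ admissible, and put $b(x)=1-x\varphi(x)$. By Lemma 1,
$$\ell(G,H,\gamma)\le R(\varphi)=\int\Big\{b(x)^2+\frac{F_{tt}}{1-F_{tt}}\,a_1^2x^2\psi_t(x)^2\Big\}dG.\tag{11}$$
By Lemma 1(b) and convexity, equality holds if and only if, for all large $u$,
$$\int x\,b\,\psi_u\,dG=a_1\frac{F_{tu}}{1-F_{tu}}\int x^2\psi_t\psi_u\,dG.\tag{12}$$
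In that case, stationarity in the direction of $\varphi$ itself gives $\ell=\int b\,dG$.

**Part I (Few periods).** Put $k=\{(\kappa-1)/(\kappa+1)\}^2=1-1/\rho_0$ and $g=\gamma/(1-\gamma)$. Take
$$t=0,\qquad a_1=\frac{k}{k+g},\qquad a_0=\frac{2(1-a_1)}{1+\kappa}.$$
Then $F_{00}=\gamma$ and $b(x)=(1-a_1)\{1-2x/(1+\kappa)\}$. For all $G$ and $H$,
$$\ell(G,H,\gamma)\le(1-a_1)^2k+a_1^2g=\frac{kg}{k+g}.\tag{13}$$
This is the inequality in (i).

The supremum in (2) is attained, because $\ell$ is an infimum of weakly continuous functions on a compact set. Equality in (13) requires $G$ to be supported on $\{1,\kappa\}$. Stationarity in $a_0$ then requires $xG(dx)$ to put equal masses on the two points. For this $G$, condition (12) reads
$$\frac{F_{0u}}{1-F_{0u}}=\frac{g(1+\kappa)}{1+\kappa+2u},$$
or equivalently
$$\int\frac{x}{x+u}\,dH=\frac{x_*}{x_*+u},\qquad x_*=\frac{1+\kappa}{2(1-\gamma)} .$$
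This holds for all large $u$ exactly when $H$ is the point mass at $x_*$. Such an $H$ is allowed if and only if $x_*\le\kappa$, that is, $\gamma\le\gamma_0$.

**Part II (Many periods).** Let $H$ be the point mass at $\kappa$. For $\omega\in(0,1)$, define
$$t=\frac{\gamma\kappa^2}{\omega(\kappa-1)}-\kappa,\qquad g_1=(1-\omega)(1+t),\qquad g_\kappa=\frac{\omega(\kappa+t)}{\kappa}=\frac\gamma\delta .$$
Since $\gamma\ge3/2$, we have $t>\kappa/2$. Also $F_{tu}=\omega(\kappa-1)/(\kappa+u)$, so $t$ is admissible. Let $G_\omega$ put masses proportional to $g_1$ and $g_\kappa/\kappa$ at $1$ and $\kappa$.

Take $a_0=1/\kappa$ and $a_1=\delta g_1$. Then $g_1b(1)=a_1\omega=-g_\kappa b(\kappa)$. Up to the normalizing constant of $G_\omega$, both sides of (12) equal
$$\frac{a_1\omega(\kappa-1)}{(1+u)(\kappa+u)}.$$
Hence $\ell(G_\omega,H,\gamma)=\delta^2\omega g_1/(g_1+g_\kappa/\kappa)$. Substituting $1+t=(\kappa-1)(\gamma-\delta^2\omega)/(\delta^2\omega)$ gives
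$$\frac{(\kappa-1)^2}{\ell(G_\omega,H,\gamma)}=\frac{\kappa^2}{\omega}+\frac{\gamma}{(1-\omega)(\gamma-\delta^2\omega)} .$$
The right side attains its minimum $M$ at an interior point $\omega_*$. Put $\ell_*=(\kappa-1)^2/M<1$. It remains to show that no other pair $(G,H)$ gives a larger value.

Let $B(x)$ be the integrand in (11) at $\omega_*$. Then $\ell(G_\omega,H,\gamma)\le\int B\,dG_\omega$, with equality at $\omega_*$. The left side has zero derivative there, so the right side does too. Since $G_\omega(\{1\})$ has nonzero derivative, $B(1)=B(\kappa)=\ell_*$. We can therefore factor the quartic
$$(x+t)^2\{B(x)-\ell_*\}=\kappa^{-2}(x-1)(x-\kappa)(x^2+q_1x+q_0).$$
Comparing constant and cubic coefficients gives
$$q_0=\kappa t^2(1-\ell_*)>0,\qquad q_1=1-\kappa+2t+2\kappa a_1>0 .$$
Thus $B\le\ell_*$ on $[1,\kappa]$. Any other $H$ has a smaller value of $F_{tt}=\gamma\int x^2(x+t)^{-2}dH$. So (11) gives $\ell(G,H,\gamma)\le\ell_*$ for all $G$ and $H$, which proves (ii).

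**Part III (Strict improvement).** Take $a_0=0$ and $t$ large, and optimize (11) over $a_1$. On $[1,\kappa]$, the ratio of the extreme values of $x\psi_t(x)$ is $\kappa_t=\kappa(1+t)/(\kappa+t)$. The Kantorovich inequality gives
$$\rho\le\frac{(1+\kappa_t)^2}{4\kappa_t}\Big\{1-\frac{\gamma\kappa^2}{(\kappa+t)^2}\Big\}^{-1}.$$
The first factor is $\rho_0-c/t+O(t^{-2})$ for some $c>0$, and the second is $1+O(t^{-2})$. This proves (iii). ∎

### B.4 Proof for Proposition 1

Fix $m$. The vectors $v_l$ and $Q^\top v_l$, for $l\le m$ and $Q\in\mathcal Q$, span a space of dimension $o(J)$. Choose orthonormal $u_1,\dots,u_m$ orthogonal to this space, and set
$$\Sigma=\frac{\kappa+1}{2}\,\mathbf I+\frac{\kappa-1}{2}\sum_{l\le m}(v_lu_l^\top+u_lv_l^\top).$$
The eigenvalues of $\Sigma$ lie in $[1,\kappa]$, and $v_l^\top\Sigma^{-1}v_l=(1+\kappa)/(2\kappa)$ for $l\le m$. Writing $w_l=Q^\top v_l$ and optimizing over the scale of $Q$, we have
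$$\sup_{Q\in\mathcal Q}\frac1{W(Q)}=\sup_{Q\in\mathcal Q}\sum_l\lambda_l(K)\,(2v_l^\top w_l-w_l^\top\Sigma w_l).$$
For $l\le m$, $w_l^\top\Sigma w_l=(1+\kappa)\|w_l\|^2/2$, so the term in parentheses is at most $2/(1+\kappa)$. For $l>m$, it is at most one. Letting $I\to\infty$ and then $m\to\infty$ gives the lower bound $(1+\kappa)^2/(4\kappa)$. ∎
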